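# Inpainting and Fourier Sampling with Arbitrary Diffusion Priors: A Square-Root Law under $L^2$-Accurate Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a signal in $\mathbb R^d$ from a random subset of its coordinates in an orthonormal basis, when the prior is accessible only through $L^2$-accurate scores. Let $H$ be the log covering number of the prior. We give a guided diffusion sampler that recovers the signal from $\tilde O(\sqrt{Hd})$ coordinates with logarithmically many score evaluations. It applies to every incoherent prior, and to every prior if the basis is a Fourier basis with random signs. No log-concavity, smoothness or warm start is needed. We also show that the square root is unavoidable for a fixed basis. For priors on $e^H$ points of $[-1,1]^d$, with $\log d\ll H\ll d$ and $m\ll d$, the minimax mean squared error per pixel from $m$ pixels and polynomially many score evaluations is
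$$(1+o(1))\min\Big\{1,\frac{4Hd}{\pi m^2}\Big\},$$
whereas a decoder that knows the prior achieves $O(H/m)$. The lower bound allows adaptively chosen pixels and exponentially accurate scores.

## 1 Introduction

Pretrained diffusion models are widely used as priors in inverse problems. In two of the main applications, inpainting and accelerated MRI, one observes some coordinates of the signal in an orthonormal basis. The statistical side of this problem is well developed: posterior sampling succeeds once the number of observations exceeds the log covering number of the prior, multiplied by a coherence factor [1, 2].

The computational side is much less understood. Posterior sampling is intractable in general [3], and efficient algorithms have been analyzed only under structural assumptions on the prior. The obstacle is that a learned score is reliable only on inputs that resemble data plus white Gaussian noise. An input assembled from a few observed coordinates usually does not.

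This leaves a basic question open. *How many coordinates does an efficient algorithm need, if the prior is arbitrary and its scores are accurate only in $L^2$?* We show that the answer is essentially the geometric mean of the statistical requirement and the ambient dimension.

### 1.1 Background and Our Setting

**Measurements.** Let $x\sim P$, and fix a real orthonormal basis, such as the pixel, real Fourier or Hadamard basis. Gaussian noise is rotation invariant, so we may write everything in this basis. A mask $S\subseteq[d]$ contains each index $i$ independently with probability $p_i$. We observe $(y_i)_{i\in S}$, where
$$y=x+\tau\xi,\qquad \xi\sim\mathcal N(0,I_d).$$
The variables $x,\xi,S$ are independent. The goal is to estimate $x$.

**Access to the Prior.** For independent $X\sim P$ and $G\sim\mathcal N(0,I_d)$, let $P_\sigma$ be the density of $X+\sigma G$. Knowing its score is equivalent to knowing the denoiser
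$$D(z,\sigma)=\mathbb E[X\mid X+\sigma G=z]=z+\sigma^2\nabla\log P_\sigma(z).$$
An algorithm may evaluate a measurable approximation $\hat D$ at any $(z,\sigma)$. We measure its accuracy by
$$\mathcal E(\sigma)=\mathbb E\|\hat D(X+\sigma G,\sigma)-D(X+\sigma G,\sigma)\|^2 .$$
The squared $L^2$ error of the score is $\mathcal E(\sigma)/\sigma^4$.

### 1.2 Related Work

Two lines of work are closest to ours. The first gives statistical guarantees for general priors. Jalal, Karmalkar, Dimakis and Price [4] show that posterior sampling needs $O(H)$ Gaussian measurements. Adcock and Huang [1] and Rowbottom et al. [2] treat subsampled transforms and sensor placement, with coherence parameters like those of Berk et al. [5]. These results do not give an efficient decoder.

The second concerns computation with scores. Gupta et al. [3] prove that posterior sampling is cryptographically hard, using an instance that reveals a fixed block of coordinates. Xun, Gupta and Price [6] obtain efficient recovery from $L^4$-accurate scores, assuming local log-concavity and a warm start. Lee, Xu and Chi [7] handle subsampled incoherent bases at near-optimal sample size, for the Bernoulli–Gaussian prior. Rout et al. [8] analyze inpainting for data on a linear subspace. We know of no earlier efficient guarantee for subsampled bases with a general prior, and of no lower bound that locates the required number of coordinates.

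The principle of feeding a denoiser only Gaussian-looking noise underlies denoising-based approximate message passing [9], whose analysis in [10] assumes Gaussian matrices and Lipschitz denoisers. Our lower bound hides a random codebook behind an accurate score oracle. Xun and Price [11] use such oracles to bound the number of queries needed for unconditional sampling.

### 1.3 Our Contributions

Table 1 summarizes the results.

**Table 1.** Number of noiseless coordinates. The vector $\alpha$ contains the local coherences, and $\Delta$ is the squared error per pixel. For an incoherent prior, $\|\alpha\|^2\lesssim1$ and $\|\alpha\|_1\lesssim\sqrt d$.

| Setting | Access | Coordinates | Source |
|---|---|---|---|
| Coherences $\alpha$ | known prior | $\tilde O(\lVert\alpha\rVert^2H)$ | [2], Remark 1 |
| Coherences $\alpha$ | $\tilde O(1)$ score calls | $\tilde O(\lVert\alpha\rVert_1\sqrt H)$ | Theorem 2 |
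| Any prior, random signs | $\tilde O(1)$ score calls | $\tilde O(\sqrt{Hd})$ | Corollary 3 |
| $e^H$ points of $[-1,1]^d$ | known prior | $O(H/\Delta)$ | Remark 1 |
| $e^H$ points of $[-1,1]^d$ | one score call | $\sqrt{4Hd/(\pi\Delta)}$ | Theorem 4 |
| $e^H$ points of $[-1,1]^d$ | $e^{o(H)}$ score calls | $\ge(1-o(1))\sqrt{4Hd/(\pi\Delta)}$ | Theorem 5 |

**Guidance without distribution shift.** We construct a sampler whose trajectory, averaged over the mask, is close in total variation to the Gaussian noising path of the *entire* unknown signal. A single mask serves all noise levels.

**General priors.** Since the denoiser sees inputs from its training distribution, $L^2$ accuracy suffices for recovery.

**The exact rate for inpainting.** For bounded pixels we prove upper and lower bounds with the same leading constant.

### 1.4 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\varphi_u$ for the density of $\mathcal N(0,u)$, and $\Phi$ for the standard normal distribution function. Logarithms are natural unless a base is shown. The symbol $\lesssim$ hides an absolute constant. We put $M_2=\mathbb E\|X\|^2$, which may be replaced by any upper bound, and
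$$\operatorname{mmse}(t)=\mathbb E\|X-D(X+t^{-1/2}G,t^{-1/2})\|^2.$$

## 2 Main Results

We measure the complexity of the prior at a resolution $\varepsilon$.

**Assumption 1.** The support of $P$ is covered by at most $e^H$ closed balls of radius $\varepsilon$, where $H\ge1$.

### 2.1 A Guided Sampler for Arbitrary Signals and Denoisers

Fix times $0=t_0<t_1<\dots<t_N=T$. Put $h_k=t_k-t_{k-1}$ and $\sigma_k^2=\tau^2+1/t_k$. For $u,\ell,\ell'>0$, define
$$K_u(\ell,\ell')=\frac{e^{\ell'}-1}{e^{\ell}-1}\,\big(1-e^{-2\ell\ell'/u}\big)\,\varphi_u(\ell'-\ell+u/2).\tag{1}$$
Lemma 7 shows that this is a probability density in $\ell'$ that can be sampled exactly in $O(1)$ operations.

**The Sampler.** Start from $z_0=\hat x_0=0$ and $\ell_{0,i}=-\log(1-p_i)$. For $k=1,\dots,N$, perform the following steps, with independent draws across coordinates.

1. For $i\notin S$, draw $w_{k,i}\sim\mathcal N(0,h_k)$.
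2. For $i\in S$, let $r=y_i-\hat x_{k-1,i}$ and $u=h_kr^2$. Draw $\ell_{k,i}\sim K_u(\ell_{k-1,i},\cdot)$ and set $w_{k,i}=(\ell_{k,i}-\ell_{k-1,i}+u/2)/r$. If $r=0$, instead keep $\ell_{k,i}=\ell_{k-1,i}$ and draw $w_{k,i}$ as in step 1.
3. Set $z_k=z_{k-1}+h_k\hat x_{k-1}+w_k$ and $\hat x_k=\hat D(z_k/t_k,\sigma_k)$.

The output is $\hat x_N$. The cost is $N$ denoiser calls and $O(Nd)$ other operations. For $S=\emptyset$ this is an ordinary unconditional diffusion sampler.

For fixed $y\in\mathbb R^d$, let $\hat{\mathbb P}_y$ be the law of $(z_1,\dots,z_N)$, averaged over the mask. Let $\mathbb P_y$ be the law of the *ideal path* $z_k=t_ky+B_{t_k}$, where $B$ is a standard Brownian motion. On any path, the accumulated denoising loss of coordinate $i$ is
$$V_i=\sum_{k=1}^Nh_k\,(y_i-\hat x_{k-1,i})^2 .$$

**Theorem 1.** *Let $\Lambda,v_1,\dots,v_d>0$, and choose*
$$p_i=1-\exp\big(-\sqrt{2\Lambda v_i}\big)\le\sqrt{2\Lambda v_i}.\tag{2}$$
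*For every $y\in\mathbb R^d$ and every measurable $\hat D$,*
$$\mathrm{TV}(\mathbb P_y,\hat{\mathbb P}_y)\le4\,\mathbb E_{\mathbb P_y}\min\Big\{1,\Big(\sum_iV_i\mathbf 1_{\{V_i>v_i\}}\Big)^{1/2}\Big\}+4\Big(e^{-\Lambda}\sum_iv_i\Big)^{1/2}.$$

The right side involves the denoiser only on the ideal path. It suffices to observe each coordinate with probability about the square root of its denoising loss.

### 2.2 Results for General Priors

Some incoherence is necessary for a fixed basis: the uniform prior on the $d$ basis vectors has $H=\log d$ but requires $\Omega(d)$ coordinates.

**Assumption 2.** There are $\alpha_i>0$ such that $|x_i-x_i'|\le\alpha_i(\|x-x'\|+\varepsilon)$ for all $x,x'\in\operatorname{supp}P$ and all $i$.

For $\varepsilon>0$ and $\delta\in(0,1/3]$, we use the schedule
$$T=H/\varepsilon^2,\qquad N=1+\lceil\log_2(1+TM_2/\delta^2)\rceil,\qquad t_k=2^{k-N}T\quad(1\le k\le N).\tag{3}$$
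We take $H\ge\log(N/\delta)$, enlarging $H$ if necessary. As in Chen, Lee and Lu [12], only an aggregate of the score errors over a geometric grid has to be small.

**Assumption 3.** $\sum_{k=1}^N\mathcal E(\sigma_k)/\sigma_k^2\le\epsilon_{\rm sc}^2$.

**Theorem 2.** *Suppose Assumptions 1–3 hold and $\tau^2H\le\varepsilon^2$. Put $\kappa=\min\{N,1/\delta\}$ and*
$$\Lambda=2\log\Big(e+\frac{\kappa H\|\alpha\|^2+d\tau^2T}{\delta^2}\Big),\qquad v_i=4\big(\alpha_i\sqrt{500\kappa H}+\tau\sqrt{2T\Lambda}\big)^2 .$$
*With the choices (2) and (3),*
$$\mathbb E|S|\lesssim\|\alpha\|_1\sqrt{\kappa H\Lambda}+\frac{\Lambda d\tau\sqrt H}{\varepsilon},\qquad \Pr\big(\|\hat x_N-x\|>22\varepsilon\big)\lesssim\delta+\epsilon_{\rm sc}.$$

For example, let $\tau=0$ and $\alpha_i=\sqrt{\mu/d}$, and let $\delta$ be a small constant. Then $O\big(\sqrt{\mu Hd\log(2+\mu H)}\big)$ coordinates suffice. The resolution enters this count only through $H$.

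Random signs remove Assumption 2 and allow a much larger score error.

**Corollary 3.** *Suppose Assumptions 1 and 3 hold, with $\tau=0$ and $\epsilon_{\rm sc}^2\le\delta H$. Let $U$ be an orthogonal matrix with $U_{ij}^2\le\mu/d$, and let $O=U\operatorname{diag}(\omega)$ for a known uniformly random $\omega\in\{\pm1\}^d$. Put $\Lambda=2\log(\mu dH/\delta^3)$. Run the sampler in the coordinates $Ox$, with (2), (3) and $v_i=32\mu H\Lambda/(\delta d)$, and rotate the output back. Then*
$$\mathbb E|S|\le8\Lambda\sqrt{\mu Hd/\delta},\qquad\Pr\big(\|\hat x_N-x\|>22\varepsilon\big)\lesssim\delta .$$

### 2.3 The Exact Rate for Bounded Pixels

In this subsection $\tau=0$. For bounded pixels, a single noise level suffices.

**Theorem 4.** *Let $P$ be supported in $[-1,1]^d$ and satisfy Assumption 1, with $\varepsilon\ge0$. Let $p_i=m/d\in(0,1)$ and $a=\Phi^{-1}\big(\frac{1+m/d}{2}\big)$. There is an algorithm, using one denoiser call and $O(d)$ expected other operations, for which*
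$$\frac1d\,\mathbb E\|\hat x-x\|^2\le\frac{4Hd}{\pi m^2}+\frac{\varepsilon^2+\mathcal E(1/a)}{d}.$$

More calls and adaptive measurements do not improve the leading term. Write
$$\Delta=\min\{1,\,4Hd/(\pi m^2)\}.$$

**Theorem 5.** *There are absolute constants $c,C>0$ with the following property. Let $\eta\in(0,1)$ and $d\ge2$, let $m$ and $e^H$ be positive integers, and suppose*
$$C\eta^{-2}\log d\le H\le c\eta^2d,\qquad m\le c\eta^2d .$$
*Consider any randomized algorithm that adaptively reads at most $m$ coordinates of $x$ and makes at most $e^{c\eta^2H}$ denoiser calls. There exist a uniform prior $P$ on $e^H$ points of $\{-1,0,1\}^d$ and a denoiser $\hat D$ such that:*

1. *$\mathcal E(\sigma)\le e^{-c\eta^2H}\min\{1,\sigma^4\}$ for every $\sigma>0$.*
2. *Assumption 2 holds with $\varepsilon=0$ and $\alpha_i=7/\sqrt{\Delta d}$.*
3. *With probability at least $1-e^{-c\eta^2H}$, the output satisfies $\frac1d\|\hat x-x\|^2\ge(1-\eta)\Delta$.*

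When $\Delta<1$, these instances have $m\ge\|\alpha\|_1\sqrt H/7$. So for constant $\delta$, the noiseless bound in Theorem 2 is optimal in the worst case up to a factor $O(\sqrt\Lambda)$.

**Corollary 6.** *Fix $b\ge0$, and let $d\to\infty$ with $\log d\ll H\ll d$ and $m\ll d$. Consider algorithms that read at most $m$ pixels and make at most $d^b$ calls. Take the worst case over priors on at most $e^H$ points of $[-1,1]^d$ and denoisers with $\mathcal E(\sigma)\le d^{-b}\min\{1,\sigma^4\}$. The minimax value of $\frac1d\mathbb E\|\hat x-x\|^2$ is $(1+o(1))\Delta$.*

**Remark 1.** A decoder that knows a support of size $e^H$ can return any point consistent with the observations.

- Two points of $[-1,1]^d$ at squared distance at least $4n$ differ in at least $n$ pixels. The mask misses all of these with probability at most $e^{-mn/d}$. A union bound gives error $O(H/m)$ per pixel.
- Under Assumption 2 with $\varepsilon=0$, distinct points differ on a set with $\sum\alpha_i^2\ge1$. Hence $p_i=\min\{1,\alpha_i^2(H+\log\frac1\delta)\}$ gives exact recovery with probability $1-\delta$.

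**Discussion of the Sampling Density.** The second bound samples in proportion to $\alpha_i^2$. Theorem 2 samples in proportion to $\alpha_i$, so our analysis favors a flatter density when the prior is a learned model.

## 3 Proof sketches

Complete proofs are in Appendices A and B.

### 3.1 Bounded pixels (Theorem 4)

The densities of $\mathcal N(ax_i,1)$, for $|x_i|\le1$, share a common part of mass $2\Phi(-a)$. An unobserved pixel draws from that part, and an observed pixel draws from the remainder. Averaging over the mask gives an exactly Gaussian observation of the whole signal. This is the classical representation of a channel as a degraded erasure channel through its Doeblin coefficient; see [13].

The observed fraction is linear in $a$, while the signal-to-noise ratio is $a^2$. This is the origin of the square root.

### 3.2 General priors (Theorems 1 and 2)

To reach high accuracy, we apply a similar decomposition to whole paths. Relative to the unconditional sampler, the ideal path has likelihood ratio $\prod_iL_i$, with one factor per coordinate. Write
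$$L_i=(1-p_i)\cdot1+p_i\cdot\frac{L_i-(1-p_i)}{p_i}.$$
An unobserved coordinate follows the unconditional dynamics, which corresponds to the factor $1$. An observed coordinate follows the dynamics tilted by the second factor, which depends on $y$ only through $y_i$. The kernel (1) implements this tilt, with $\ell_i=\log(L_i/(1-p_i))$.

The decomposition is valid until $L_i$ falls to $1-p_i$. Since $\log L_i$ fluctuates on the scale $\sqrt{V_i}$, this is unlikely when $p_i\gg\sqrt{V_i}$. The I-MMSE identity and Assumption 2 show that $V_i$ is typically $O(\alpha_i^2H)$.

### 3.3 Lower bound (Theorem 5)

The prior is a random ternary codebook. Above a critical noise level, its denoiser is almost independent of the codebook. Below that level, a noisy codeword has a definite excess of sign agreements with the original. An accurate denoiser may therefore ignore every codeword that lacks this excess.

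Each pixel read by the algorithm contributes at most one agreement, however large the corresponding entry of the query is. With too few pixels, the true codeword never affects an answer.

## 4 Conclusion

We gave an efficient algorithm for recovery from subsampled orthonormal bases with general diffusion priors, and determined the minimax black-box error for inpainting, including its constant.

Our upper bounds concern recovery with a random mask. They do not produce samples from the full posterior. The lower bound concerns approximate scores used as a black box, and it does not cover random signs. It remains open whether Corollary 3 and the noise term in Theorem 2 are optimal, and whether the square-root barrier persists, under a cryptographic assumption, for algorithms that can inspect the score network.

## Appendix A. Main Proof Ingredients

### A.1 The Kernel and the Law of the Sampler

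The kernel (1) describes the norm of a three-dimensional Brownian motion with drift, as in Rogers and Pitman [14]. We include the short computation.

**Lemma 7.** *Let $\vartheta$ have density proportional to $e^{\ell\vartheta_1/2}$ on the unit sphere of $\mathbb R^3$, and let $G\sim\mathcal N(0,I_3)$ be independent of it. The norm of $Y=\ell\vartheta+\sqrt u\,G+(u/2,0,0)$ has density $K_u(\ell,\cdot)$.*

*Proof.* The spherical average of $e^{\ell\vartheta_1/2}$ is $\psi(\ell)=\sinh(\ell/2)/(\ell/2)$. Consider the reference law under which $\vartheta$ is uniform and $Y=\ell\vartheta+\sqrt uG$. There $Y$ is rotation invariant, and $\|Y\|$ has density $\frac{\ell'}{\ell}[\varphi_u(\ell'-\ell)-\varphi_u(\ell'+\ell)]$.

The law in the statement has density $e^{Y_1/2-u/8}/\psi(\ell)$ relative to this reference. Averaging over the direction of $Y$ shows that $\|Y\|$ has density
$$\frac{\sinh(\ell'/2)}{\sinh(\ell/2)}\,e^{-u/8}\,[\varphi_u(\ell'-\ell)-\varphi_u(\ell'+\ell)].$$
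This equals (1), because $\varphi_u(\ell'+\ell)=e^{-2\ell\ell'/u}\varphi_u(\ell'-\ell)$ and $\varphi_u(s+u/2)=e^{-s/2-u/8}\varphi_u(s)$. ∎

The coordinate $\vartheta_1$ has a truncated exponential law on $[-1,1]$, and the remaining angle is uniform. Thus sampling takes $O(1)$ operations.

Now fix $y$. A path $z=(z_1,\dots,z_N)$ determines the estimates $\hat x_k$, the increments $w_k=z_k-z_{k-1}-h_k\hat x_{k-1}$ and the residuals $r_k=y-\hat x_{k-1}$. For *every* coordinate, define
$$\ell_{k,i}=\ell_{k-1,i}+r_{k,i}w_{k,i}-\tfrac12h_kr_{k,i}^2,\qquad\ell_{0,i}=-\log(1-p_i).$$
If $\ell_{k,i}>0$ for all $k$, put
$$\chi_i=\prod_{k:\,r_{k,i}\ne0}\Big(1-\exp\Big(-\frac{2\ell_{k-1,i}\ell_{k,i}}{h_kr_{k,i}^2}\Big)\Big),$$
and otherwise put $\chi_i=0$. All these quantities are functions of $(y,z)$ and do not involve $S$.

**Lemma 8.** $\displaystyle\frac{d\hat{\mathbb P}_y}{d\mathbb P_y}=\prod_{i=1}^d\big[\chi_i+(1-\chi_i)e^{-\ell_{N,i}}\big].$

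*Proof.* Let $\mathbb Q$ be the law of the sampler with $S=\emptyset$. Under $\mathbb Q$, given the past and $u=h_kr_{k,i}^2>0$, the variable $\ell_{k,i}$ has density $\varphi_u(\,\cdot-\ell_{k-1,i}+u/2)$. Divide (1) by this density and multiply over $k$. The first factors telescope. So the sampler with mask $S$ has $\mathbb Q$-density
$$\prod_{i\in S}\chi_i\,\frac{e^{\ell_{N,i}}-1}{e^{\ell_{0,i}}-1}.$$
Since $e^{\ell_{0,i}}-1=p_i/(1-p_i)$, averaging over $S$ at a fixed path gives
$$\frac{d\hat{\mathbb P}_y}{d\mathbb Q}=\prod_i(1-p_i)\big[1+\chi_i(e^{\ell_{N,i}}-1)\big].$$
Under $\mathbb P_y$, the conditional law of $w_k$ is $\mathcal N(h_kr_k,h_kI_d)$. Hence
$$\frac{d\mathbb P_y}{d\mathbb Q}=\prod_ie^{\ell_{N,i}-\ell_{0,i}}=\prod_i(1-p_i)e^{\ell_{N,i}}.$$
The quotient of these two densities is the claimed expression. ∎

### A.2 Denoising Bounds from Covering Numbers

We use the I-MMSE identity [15]: if $M_2<\infty$, then $\operatorname{mmse}$ is nonincreasing and $\int_0^T\operatorname{mmse}(t)\,dt=2I(X;X+T^{-1/2}G)$. The second part of the next lemma is similar to the posterior concentration bounds in [16].

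**Lemma 9.** *Under Assumption 1, the following hold.*

1. *For every $T>0$, $\ T\operatorname{mmse}(T)\le\int_0^T\operatorname{mmse}(t)\,dt\le2H+T\varepsilon^2$.*
2. *Let $Z=X+\sigma G$ and $\rho=\int\|X-x'\|\,P(dx'\mid Z)$. Then $\mathbb E\rho^2\le2\operatorname{mmse}(\sigma^{-2})$, and $\rho\le6\varepsilon+10\sigma\sqrt H$ with probability at least $1-e^{-H}$.*

*Proof.* Let $c_j$ be the centers of the cover, and let $c(X)$ be a center within $\varepsilon$ of $X$.

(1) Let $Q$ be the uniform mixture of the laws $\mathcal N(c_j,I_d/T)$. Its density is at least $e^{-H}$ times that of $\mathcal N(c(X),I_d/T)$. Therefore
$$I(X;X+T^{-1/2}G)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(X,I_d/T)\,\|\,Q\big)\le H+T\varepsilon^2/2 .$$

(2) The moment bound follows from Jensen's inequality, since $X$ and a posterior sample are conditionally i.i.d. given $Z$.

For the tail bound, let $\hat c$ be the center nearest to $Z$. Let $\Xi$ be the maximum of $0$ and the variables $\langle G,c_j-c(X)\rangle/\|c_j-c(X)\|$ over $c_j\ne c(X)$. Expanding $\|Z-\hat c\|^2\le\|Z-c(X)\|^2$ gives $\|\hat c-c(X)\|\le2\varepsilon+2\sigma\Xi$. With $\Upsilon=(\Xi-2\sqrt H)_+$, it follows that
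$$\rho\le\|X-\hat c\|+\mathbb E\big[\|X-\hat c\|\,\big|\,Z\big]\le6\varepsilon+8\sigma\sqrt H+2\sigma\big(\Upsilon+\mathbb E[\Upsilon\mid Z]\big).$$
A union bound gives $\mathbb E\Upsilon\le e^H\int_{2\sqrt H}^\infty e^{-s^2/2}ds\le e^{-H}/(2\sqrt H)$. By Markov's inequality, $\Upsilon+\mathbb E[\Upsilon\mid Z]>\sqrt H$ has probability at most $e^{-H}$. ∎

## Appendix B. Proofs for the Main Theorems

### B.1 Proof of Theorem 1

We use two standard facts about a continuous local martingale $\mathcal M$ with $\mathcal M_0=0$, the exponential inequality and Lenglart's inequality [17, Chapter IV]:
$$\Pr\Big(\inf_{t\le T}\mathcal M_t\le-a,\ \langle\mathcal M\rangle_T\le v\Big)\le e^{-a^2/(2v)},\qquad\mathbb E|\mathcal M_T|\le3\,\mathbb E\langle\mathcal M\rangle_T^{1/2}.\tag{4}$$

Work with the ideal path $z_k=t_ky+B_{t_k}$. Put $r(t)=r_k$ for $t\in(t_{k-1},t_k]$, and define
$$\ell_i(t)=\ell_{0,i}+\int_0^tr_i(s)\,dB_{s,i}+\frac12\int_0^tr_i(s)^2ds .$$
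Since $w_k=h_kr_k+B_{t_k}-B_{t_{k-1}}$, we have $\ell_i(t_k)=\ell_{k,i}$. Let $\zeta_i$ be the first zero of $\ell_i$ in $[0,T]$, with $\zeta_i=\infty$ if there is none.

Given $z$, the pieces of the processes $\ell_i$ between grid times are independent Brownian bridges, with variance parameters $h_kr_{k,i}^2$. A bridge with variance parameter $u$ between $\ell,\ell'>0$ avoids zero with probability $1-e^{-2\ell\ell'/u}$. So the events $\{\zeta_i>T\}$ are conditionally independent with probabilities $\chi_i$. Lemma 8 becomes
$$\frac{d\hat{\mathbb P}_y}{d\mathbb P_y}=\mathbb E[e^{-Y}\mid z],\qquad Y=\sum_i\ell_i(T)\mathbf 1_{\{\zeta_i\le T\}}.$$
By Jensen's inequality,
$$\mathrm{TV}(\mathbb P_y,\hat{\mathbb P}_y)=\mathbb E\big(1-\mathbb E[e^{-Y}\mid z]\big)_+\le\mathbb E\min\{1,Y_+\}.$$

Since $\ell_i(\zeta_i)=0$ when $\zeta_i\le T$, we have $Y=\mathcal M_T+A/2$, where
$$\mathcal M_t=\sum_i\int_0^t\mathbf 1_{\{s>\zeta_i\}}r_i(s)\,dB_{s,i},\qquad A=\langle\mathcal M\rangle_T\le\sum_iV_i\mathbf 1_{\{\zeta_i\le T\}}.$$
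Let $\tilde{\mathcal M}$ be $\mathcal M$ stopped when its bracket reaches $1$. Considering the cases $A\ge1$ and $A<1$ gives $\min\{1,Y_+\}\le\min\{1,\sqrt A\}+|\tilde{\mathcal M}_T|$. The second inequality in (4) then yields
$$\mathrm{TV}(\mathbb P_y,\hat{\mathbb P}_y)\le4\,\mathbb E\min\{1,\sqrt A\}.$$

Finally,
$$A\le\sum_iV_i\mathbf 1_{\{V_i>v_i\}}+\sum_iv_i\mathbf 1_{\{\zeta_i\le T,\ V_i\le v_i\}}.$$
On $\{\zeta_i\le T\}$, the local martingale $\int r_i\,dB_i$ reaches $-\ell_{0,i}=-\sqrt{2\Lambda v_i}$. Its bracket at time $T$ is $V_i$. By (4), the second sum has expectation at most $e^{-\Lambda}\sum_iv_i$. Subadditivity of the square root and Jensen's inequality finish the proof. ∎

### B.2 Proof of Theorem 2

Consider the ideal experiment $z_k=t_k(x+\tau\xi)+B_{t_k}$ with $x\sim P$. The pair $(x,z_k/t_k)$ has the law of $(X,X+\sigma_kG)$. Since $\tau^2T\le1$, we have $\sigma_k^2\le2/t_k$. Also $h_1=t_1$, $h_{k+1}=t_k$ for $k\geq1$, and $t_1M_2\le\delta^2$.

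Let $D_k=D(z_k/t_k,\sigma_k)$, and let $\rho_k$ be the corresponding variable from Lemma 9. Averaging Assumption 2 over the posterior gives
$$|x_i-D_{k,i}|\le\alpha_i(\rho_k+\varepsilon).\tag{5}$$

**The loss of the exact denoiser.** Put $W=\sum_{k=1}^{N-1}t_k(\rho_k+\varepsilon)^2$. Monotonicity gives $t_k\operatorname{mmse}(t_k/2)\le4\int_{t_k/4}^{t_k/2}\operatorname{mmse}$, and these intervals have disjoint interiors. By Lemma 9,
$$\mathbb EW\le4\sum_kt_k\operatorname{mmse}(t_k/2)+2T\varepsilon^2\le48H+2H=50H.$$
Moreover, with probability at least $1-Ne^{-H}\ge1-\delta$, every $k$ satisfies $\sqrt{t_k}(\rho_k+\varepsilon)\le(7+10\sqrt2)\sqrt H$. On this event $W\le500NH$. Using this bound if $\kappa=N$, and Markov's inequality otherwise, we obtain
$$\Pr(W>500\kappa H)\le\delta.\tag{6}$$

**The loss of the learned denoiser.** Define
$$e_i^2=t_1x_i^2+\sum_{k=1}^{N-1}t_k(\hat x_{k,i}-D_{k,i})^2,\qquad f_i=e_i+\tau\sqrt T\,\big(|\xi_i|-\sqrt{2\Lambda}\big)_+,$$
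with $e_i\ge0$. Assumption 3 gives $\mathbb E\sum_ie_i^2\le\delta^2+2\epsilon_{\rm sc}^2$. Also $\mathbb E(|\xi_i|-\sqrt{2\Lambda})_+^2\le e^{-\Lambda}$ and $d\tau^2Te^{-\Lambda}\le\delta^2$. Hence $\mathbb E\|f\|\lesssim\delta+\epsilon_{\rm sc}$.

On $\{W\le500\kappa H\}$, the triangle inequality and (5) give
$$\sqrt{V_i}\le\alpha_i\sqrt W+\tau\sqrt T|\xi_i|+e_i\le\tfrac12\sqrt{v_i}+f_i.$$
So on this event, $V_i>v_i$ implies $V_i\le4f_i^2$. Together with (6),
$$\mathbb E\min\Big\{1,\Big(\sum_iV_i\mathbf 1_{\{V_i>v_i\}}\Big)^{1/2}\Big\}\le\delta+2\,\mathbb E\|f\|\lesssim\delta+\epsilon_{\rm sc}.$$
Since $\Lambda e^{-\Lambda}\le e^{-\Lambda/2}$, we also have
$$e^{-\Lambda}\sum_iv_i\lesssim\Lambda e^{-\Lambda}\big(\kappa H\|\alpha\|^2+d\tau^2T\big)\le\delta^2.$$
Apply Theorem 1 conditionally on $(x,\xi)$. The real and ideal laws of $(x,z)$ are then within total variation $O(\delta+\epsilon_{\rm sc})$.

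**The output.** In the ideal experiment, $\|x-D_N\|\le\rho_N\le(6+10\sqrt2)\varepsilon<21\varepsilon$, except with probability $e^{-H}\le\delta$. Also $\mathbb E\|\hat x_N-D_N\|^2\le2\epsilon_{\rm sc}^2\varepsilon^2/H$. Therefore
$$\Pr\nolimits_{\rm ideal}\big(\|\hat x_N-x\|>22\varepsilon\big)\le\delta+2\epsilon_{\rm sc}^2/H.\tag{7}$$
This event depends only on $(x,z)$, and we may assume $\epsilon_{\rm sc}\le1$. The total variation bound transfers (7) to the sampler. The bound on $\mathbb E|S|$ follows by summing (2). ∎

### B.3 Proof of Corollary 3

In the measurement coordinates the denoiser is $O\hat D(O^\top\cdot\,,\sigma)$. The ideal path can be realized as $O(t_kx+B_{t_k})$, with $(x,B)$ independent of $O$. Its residuals are $Or_k$, where the vectors $r_k$ are independent of $O$.

Let $\mathcal L=\sum_kh_k\|r_k\|^2$. Orthogonality of conditional expectation and Lemma 9 give
$$\mathbb E\mathcal L\le\delta^2+\sum_{k<N}t_k\operatorname{mmse}(t_k)+\epsilon_{\rm sc}^2\le\delta^2+6H+\epsilon_{\rm sc}^2\le8H .$$
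So $\mathcal L\le8H/\delta$ with probability at least $1-\delta$.

For fixed $r\ne0$, the variable $(Or)_i$ is subgaussian with variance proxy $\mu\|r\|^2/d$. Thus $\mathbb E\exp\big(d(Or)_i^2/(4\mu\|r\|^2)\big)\le\sqrt2$. When $\mathcal L>0$, Jensen's inequality with weights $h_k\|r_k\|^2/\mathcal L$ gives
$$\mathbb E_O\exp\big(dV_i/(4\mu\mathcal L)\big)\le\sqrt2 .$$
It follows that $\Pr(\exists i:V_i>v_i)\le\delta+\sqrt2\,de^{-\Lambda}\lesssim\delta$. Also $e^{-\Lambda}\sum_iv_i\le32\delta^2$.

Apply Theorem 1 conditionally on $(x,O)$, and then use (7), whose proof did not need Assumption 2. Summing (2) gives the bound on $\mathbb E|S|$. ∎

### B.4 Proof of Theorem 4

Let $p=m/d$ and $g(s)=\varphi_1(|s|+a)$. Then $\int g=2\Phi(-a)=1-p$, and $g(s)\le\varphi_1(s-ax_i)$ for $|x_i|\le1$. Draw the coordinates of a vector $u$ independently, with density
$$\frac{g(s)}{1-p}\quad\text{if }i\notin S,\qquad\frac{\varphi_1(s-ax_i)-g(s)}{p}\quad\text{if }i\in S.$$
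Rejection sampling from $\mathcal N(0,1)$ and $\mathcal N(ax_i,1)$ has acceptance probabilities $1-p$ and $p$, respectively. The expected total number of proposals is therefore $2d$.

Given $x$, averaging over the mask shows that $u\sim\mathcal N(ax,I_d)$. Output $\hat x=\hat D(u/a,1/a)$. By orthogonality and Lemma 9,
$$\mathbb E\|\hat x-x\|^2=\operatorname{mmse}(a^2)+\mathcal E(1/a)\le2H/a^2+\varepsilon^2+\mathcal E(1/a).$$
Finally, $p=2\Phi(a)-1\le a\sqrt{2/\pi}$, so $2H/a^2\le4Hd^2/(\pi m^2)$. ∎

### B.5 Proof of Theorem 5

Set
$$\gamma=\frac\eta{20},\quad q=(1-7\gamma)^2\Delta,\quad n=qd,\quad\theta=\sqrt{\frac{4Hn}\pi},\quad t_*=\sigma_*^{-2}=\frac{2(1-4\gamma)H}{n},\quad\beta=e^{-\gamma^2H/8}.$$
We have $H/(\Delta d)=\max\{H/d,\ \pi m^2/(4d^2)\}$. For small enough $c$, this gives $H\le\gamma^2n/6$. Together with the definition of $q$, it follows that
$$H\le\theta\le\gamma n,\qquad t_*\le\gamma^2/3,\qquad mq\le(1-7\gamma)\theta.\tag{8}$$

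Let $\nu$ be the law of a vector whose entries are independent, equal to $0$ with probability $1-q$ and to each of $\pm1$ with probability $q/2$. Draw $J=e^H$ independent codewords $c_1,\dots,c_J\sim\nu$, and let $P$ be their empirical distribution.

**Step 1: most codebooks are good.** Let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2I_d)$. Let $g(v)=(1,v/\sqrt d)\in\mathbb R^{d+1}$, so that $\|g\|\le\sqrt2$ on the cube. With $V\sim\nu$, define
$$\Gamma_\sigma=\int\Big\|\frac1J\sum_jg(c_j)\phi_\sigma(z-c_j)-\mathbb E\,g(V)\phi_\sigma(z-V)\Big\|\,dz .$$
Convolution contracts the $L^1$ norm, so $\Gamma_\sigma$ is nonincreasing in $\sigma$. Call the codebook *good* if:

- (a) $\big|\|c_j\|^2-n\big|\le\gamma n$ for all $j$;
- (b) every two codewords differ in at least $n/4$ coordinates;
- (c) $\Gamma_{\sigma_*}\le\beta$.

By a Chernoff bound, (a) fails with probability at most $2Je^{-\gamma^2n/3}\le2e^{-H}$. Two independent entries differ with probability $2q-\frac32q^2\ge q/2$. So (b) fails with probability at most $J^2e^{-n/16}\le e^{-H}$.

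For (c) we use the truncation argument from channel resolvability [18]. Put $f=\nu*\phi_{\sigma_*}$ and $\lambda(v,z)=\phi_{\sigma_*}(z-v)/f(z)$, so that $\mathbb E\lambda(V,z)=1$. Split each summand of $\Gamma_{\sigma_*}$, and its expectation, according to whether $\lambda\le e^{(1-\gamma)H}$. Bound the first part by its standard deviation and the second by the triangle inequality. This gives
$$\mathbb E\Gamma_{\sigma_*}\le\sqrt2\,e^{-\gamma H/2}+2\sqrt2\,\Pr\big(\log\lambda(V,Z)>(1-\gamma)H\big),\qquad Z=V+\sigma_*G.$$
Now
$$\log\lambda(V,Z)=\tfrac12t_*\|V\|^2+\sqrt{t_*}\langle V,G\rangle+\log\frac{\phi_{\sigma_*}(Z)}{f(Z)}.$$
Except with probability $2e^{-2H}$, we have $\|V\|^2\le(1+\gamma)n$. For such $V$, the first term is at most $(1-3\gamma)H$. The second is Gaussian with variance at most $2H$, and exceeds $\gamma H$ with probability at most $\beta^2$. The third exceeds $\gamma H$ with probability at most $e^{-\gamma H}$, by Markov's inequality and $Z\sim f$.

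Thus $\mathbb E\Gamma_{\sigma_*}\le13\beta^2$, and the codebook is good with probability at least $1-16\beta$.

By (b), a good codebook has $J$ distinct points. It satisfies Assumption 2 with $\varepsilon=0$ and $\alpha_i=4/\sqrt n\le7/\sqrt{\Delta d}$. This proves claim 2.

**Step 2: an accurate denoiser.** Call $c_j$ *visible at $z$* if
$$\langle c_j,\operatorname{sign}z\rangle\ge(1-5\gamma)\theta .$$
For $\sigma\ge\sigma_*$, let $\hat D$ be the exact denoiser $D^\nu$ of $\nu$. For $\sigma<\sigma_*$, let $\hat D(z,\sigma)$ be the average of the visible codewords, with weights proportional to $\phi_\sigma(z-c_j)$. Set it to $0$ if none is visible.

Fix a good codebook. For $\sigma\ge\sigma_*$, write $f_\sigma=\nu*\phi_\sigma$ and
$$P_\sigma(D-D^\nu)=(P_\sigma D-f_\sigma D^\nu)-(P_\sigma-f_\sigma)D^\nu .$$
Integrating norms gives $\mathbb E\|D-D^\nu\|\le2\sqrt d\,\Gamma_\sigma$. Since $\|D-D^\nu\|\le2\sqrt d$, we get $\mathcal E(\sigma)\le4d\beta$. Note that $\sigma\ge1$ in this range.

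For $\sigma<\sigma_*$, the difference $\|\hat D-D\|$ is at most $2\sqrt d$ times the posterior mass of the invisible codewords. Hence $\mathcal E(\sigma)\le4d\,\iota$, where $\iota$ is the probability that $X$ is invisible at $X+\sigma G$.

Given $X$, the visibility statistic is a sum of $\|X\|^2$ independent signs. Since $2\Phi(a)-1\ge a\sqrt{2/\pi}\,(1-a^2/6)$, its mean satisfies
$$\|X\|^2\big(2\Phi(1/\sigma)-1\big)\ge(1-\gamma)\sqrt{1-4\gamma}\,(1-t_*/6)\,\theta\ge(1-4\gamma)\theta .$$
Hoeffding's inequality gives $\iota\le\exp\big(-\gamma^2\theta^2/(2(1+\gamma)n)\big)\le\beta^4$.

Invisibility also requires at least one sign error, because $\|X\|^2\ge\theta$. So $\iota\le de^{-1/(2\sigma^2)}$. Take the geometric mean of the two bounds and use $e^{-1/(4\sigma^2)}\le32\min\{1,\sigma^4\}$. In both ranges of $\sigma$, we obtain
$$\mathcal E(\sigma)\le128\,d^{3/2}\beta\min\{1,\sigma^4\}.$$
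For large enough $C$, the prefactor is at most $\sqrt\beta$. This proves claim 1.

**Step 3: the signal stays invisible.** Average over the random codebook, without conditioning on goodness. By symmetry we may take $x=c_1$. Let $\hat D^-$ be defined like $\hat D$, but with $c_1$ omitted. It is independent of $c_1$, and it agrees with $\hat D$ wherever $c_1$ is invisible.

Run the algorithm with $\hat D^-$. Add reads at the end, if needed, so that exactly $m$ distinct coordinates are read, and let $R$ be the set of unread coordinates. The successive values read are i.i.d. Given these values, the other codewords and the algorithm's randomness, the entries $(c_{1,i})_{i\in R}$ retain their product law. Under this conditioning, $R$, all queries and the output $\hat x$ are fixed. Consider three events.

- (i) At most $(1-6\gamma)\theta$ of the values read are nonzero. By (8) and Bernstein's inequality, this fails with probability at most $e^{-\gamma^2\theta/2}\le\beta^4$.
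- (ii) Every query $z$ satisfies $\sum_{i\in R}c_{1,i}\operatorname{sign}z_i<\gamma\theta$. By Bernstein's inequality, each query violates this with probability at most $\exp\big(-\gamma^2\theta^2/(2n+2\gamma\theta/3)\big)\le\beta^4$. For small $c$ there are at most $1/\beta$ queries.
- (iii) $\langle\hat x_R,c_{1,R}\rangle\le\sqrt{2H}\,\|\hat x_R\|$. By Hoeffding's inequality, this fails with probability at most $e^{-H}$.

With probability at least $1-19\beta$, the codebook is good and all three events hold. By (i) and (ii), $c_1$ is then invisible at every query. By induction over the queries, the run with $\hat D$ is identical to the run with $\hat D^-$. By (iii), (a), (i) and (8),
$$\|\hat x-c_1\|^2\ge\|c_{1,R}\|^2-2H\ge(1-\gamma)n-\theta-2H\ge(1-3\gamma)n\ge(1-\eta)\Delta d .$$
So some good codebook has this error with probability at least $1-19\beta$, over $x\sim P$ and the algorithm. Since $19\beta\le\sqrt\beta$, claim 3 follows for small enough $c$. ∎

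### B.6 Proof of Corollary 6

For each fixed $\eta$, Theorem 5 eventually applies, after rounding $e^H$ down to an integer, and $e^{c\eta^2H}\ge d^b$. Letting $\eta\to0$ gives the lower bound.

For the upper bound, output $0$ if $\Delta=1$. Otherwise $m\ge\sqrt{Hd}$. Apply Theorem 4 with $\varepsilon=0$ and expected mask size $m-m^{3/4}$, and output $0$ if the mask has more than $m$ elements. By Bernstein's inequality, this happens with probability at most $e^{-\sqrt m/2}=o(1/d)$. The error per pixel is at most $(1+o(1))\Delta+O(1/d)$, and $1/d=o(\Delta)$ because $\Delta\ge H/d$. ∎
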